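\documentclass[12pt]{article}

\usepackage[left=1.25in,top=1.0in,right=1.25in,bottom=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\F}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{An elementary proof of consistency for a Bayesian test of monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Scott, Shively and Walker that, in normal regression with unknown variance, the Bayes factor for a monotone against a non-monotone mean function is almost surely consistent. The fundamental theorem of calculus and a fourth-moment bound give the residual sum of squares of every function in the sieve, up to a factor tending to one. Both halves of the theorem follow directly, without sieve estimators, Hellinger distances, tests or entropy bounds. The original assumption on the support of the prior is taken in the quantitative form on which the original proof relies. For truncations of a fixed prior this is ordinary support. For arbitrary sequences of priors, an example shows that the theorem would be false under ordinary support alone.
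\end{abstract}

\section{Introduction}

Several Bayesian procedures are now available for deciding whether a regression function is monotone; examples include those of \citet{ssw}, \citet{salomond} and \citet{cg}. The first of these is based on the Bayes factor, and its large-sample justification is a theorem stating that the Bayes factor almost surely selects the correct hypothesis. This paper asks how little is needed to prove that theorem. We refer throughout to the April 2014 arXiv version of \citet{ssw}, where it appears in Section 4.2.

The setting is as follows. The pairs $(x_i,y_i)$ are independent, with
$$
x_i\sim Q,\qquad (y_i\mid x_i)\sim N\{f_0(x_i),\sigma_0^2\},
$$
where $f_0$ is bounded and continuous on $(0,1)$ and $\sigma_0>0$. The distribution $Q$ has support $(0,1)$, so that every open subinterval has positive probability. Let $\F_1$ be the set of non-decreasing functions and $\F_2$ its complement. Model $M_j$ has a prior $\Pi_j$ for $(f,\sigma)$ under which $f\in\F_j$. The priors may depend on $n$ and on $x_1,\dots,x_n$, and the Bayes factor is
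$$
B_{12}=\frac{\int\prod_{i=1}^nN\{y_i\mid f(x_i),\sigma^2\}\,d\Pi_1}{\int\prod_{i=1}^nN\{y_i\mid f(x_i),\sigma^2\}\,d\Pi_2}\,.
$$

\citet{ssw} bound the marginal likelihood of the true model by appeal to \citet{schwartz}. For the false model they follow \citet{wh} and split the likelihood into two square roots. One is handled through Hellinger distances. The other is bounded by its maximum, and this step rests on the form and the strong consistency of the sieve least-squares estimator, which are imported from \citet{geman} and \citet{gh}.

Our contribution is to replace all of these ingredients by one estimate, proved from first principles: uniformly over the sieve,
$$
n^{-1}\sum_{i=1}^n\{y_i-f(x_i)\}^2=\{1+o(1)\}\,(\sigma_0^2+\|f-f_0\|^2),
$$
where $\|\cdot\|$ is the $L_2(Q)$ norm. The normal likelihood depends on $f$ only through the left-hand side, so this controls both marginal likelihoods under both hypotheses. The estimate combines two classical devices. One is the integration by parts behind the Koksma--Hlawka inequality of numerical integration \citep[see][Section 2.2]{dhp}. The other is Cantelli's fourth-moment proof of the strong law of large numbers.

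There are two other lines of work close to ours. First, deriving consistency from uniform control of the likelihood is an idea that goes back to \citet{wald}. Uniform convergence on a sieve is among the assumptions of \citet{shalizi}, whose results for a fixed prior were applied to Bayes factors by \citet{cmb} and to regression by \citet{cb}. Here that uniformity is the thing to be proved, and no general theory is needed afterwards. Second, \citet{cs} prove posterior consistency in normal regression through an extension of Schwartz's theorem, which requires the construction of tests. \citet{salomond} and \citet{cg} use posterior contraction to obtain separation rates for testing monotonicity. Their procedures are based on the posterior distance to the monotone functions, rather than on $B_{12}$.

\section{Asymptotic behavior of the Bayes factor}

\subsection{A single normal regression model}

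This section bounds the marginal likelihood of one model; monotonicity plays no part until Section \ref{sec:two}. All priors are assumed to give probability one to $f\in S_n$, where
$$
S_n=\Big\{f\text{ absolutely continuous on }[0,1]:\ \int_0^1f'(t)^2\,dt<\lambda_n\Big\},\qquad \lambda_n=O(n^{1/4-\delta}),
$$
for some $\delta>0$. This set contains the spline sieve of \citet{ssw}. Enlarging it if necessary, we take $\lambda_n\ge1$. For a function $w$ of $(x,y)$, write $P_nw$ for its sample mean and $Pw$ for its expectation, and let $D_n=P_n-P$.

\begin{lemma}\label{lem}
There are random variables $\eta_n\to0$ almost surely such that, for $z=y$ and for $z=f_0(x)$,
$$
\big|D_n\{z-f(x)\}^2\big|\le\eta_n\,(\sigma_0^2+\|f-f_0\|^2)\qquad\text{for all }f\in S_n.
$$
\end{lemma}

\begin{proof}
It is enough to treat each choice of $z$ separately. By the fundamental theorem of calculus,
$$
\{z-f(x)\}^2=\{z-f(0)\}^2-2\int_0^1f'(t)\{z-f(t)\}1_{t<x}\,dt.
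$$
Apply $D_n$, which annihilates constants. With $a_n(t)=D_n(z1_{t<x})$ and $b_n(t)=D_n1_{t<x}$,
$$
D_n\{z-f(x)\}^2=D_nz^2-2f(0)D_nz-2\int_0^1f'a_n+2\int_0^1f'f\,b_n.
$$
Any two values of $f$ differ by at most $\int|f'|\le\lambda_n^{1/2}$, and $\min|f|\le\|f\|$. Hence $K=\lambda_n^{1/2}+\|f\|$ is an upper bound for each of $1$, $\max|f|$ and $(\int f'^2)^{1/2}$. The Cauchy--Schwarz inequality now gives
$$
\big|D_n\{z-f(x)\}^2\big|\le2K^2T_n,\qquad
T_n=|D_nz^2|+|D_nz|+\Big(\int_0^1a_n^2\Big)^{1/2}+\Big(\int_0^1b_n^2\Big)^{1/2},
$$
where $T_n$ does not involve $f$. Since $K\le\lambda_n^{1/2}+\|f_0\|+\|f-f_0\|$, we have $2K^2\le C\lambda_n(\sigma_0^2+\|f-f_0\|^2)$ for a constant $C$ depending only on $f_0$ and $\sigma_0$. Put $\eta_n=C\lambda_nT_n$.

If $w$ has central moments $\mu_2$ and $\mu_4$, then
$$
E(D_nw)^4=\frac{n\mu_4+3n(n-1)\mu_2^2}{n^4}\le\frac{3\mu_4}{n^2}\le\frac{48\,Pw^4}{n^2}.
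$$
Every $w$ occurring in $T_n$ satisfies $|w|\le1+z^2$, and $z$ has moments of all orders. As $(\int a_n^2)^2\le\int a_n^4$, and likewise for $b_n$, it follows that $ET_n^4=O(n^{-2})$. Thus $E\eta_n^4=O(n^{-1-4\delta})$, so $\sum_n\eta_n^4$ has finite mean and $\eta_n\to0$ almost surely.
\end{proof}

For a prior $\Pi$, define the rescaled marginal likelihood
$$
m_n(\Pi)=(2\pi e\sigma_0^2)^{n/2}\int\prod_{i=1}^nN\{y_i\mid f(x_i),\sigma^2\}\,d\Pi,
$$
and let $U_s=\{(f,\sigma):\|f-f_0\|<s,\ |\sigma-\sigma_0|<s\}$. We say that $\Pi$, which may vary with $n$, \emph{supports the truth} if these neighborhoods do not have exponentially small mass:
\begin{equation}\label{support}
n^{-1}\log\Pi(U_s)\to0\quad\text{almost surely, for every }s>0.
\end{equation}

\begin{proposition}\label{prop}
{\rm(i)} If $\Pi$ supports the truth, then $\liminf_n n^{-1}\log m_n(\Pi)\ge0$ almost surely.
{\rm(ii)} For any $\Pi$ and any $r>0$, whenever $\eta_n<1$,
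$$
m_n(\Pi)\le(1-\eta_n)^{-n/2}\Big\{\Pi(\|f-f_0\|<r)+(1+r^2/\sigma_0^2)^{-n/2}\Big\}.
$$
\end{proposition}

\begin{proof}
We have $m_n(\Pi)=\int e^{n\ell_n/2}\,d\Pi$, where
$$
\ell_n(f,\sigma)=1+\log(\sigma_0^2/\sigma^2)-R_n(f)/\sigma^2,\qquad R_n(f)=P_n\{y-f(x)\}^2.
$$
Since $P\{y-f(x)\}^2=\sigma_0^2+\|f-f_0\|^2$, Lemma \ref{lem} with $z=y$ states that
$$
1-\eta_n\le\frac{R_n(f)}{\sigma_0^2+\|f-f_0\|^2}\le1+\eta_n\qquad\text{for all }f\in S_n.
$$
If $s<\sigma_0$ and $(f,\sigma)\in U_s$, the right-hand inequality gives
$$
\ell_n(f,\sigma)\ge1+2\log\frac{\sigma_0}{\sigma_0+s}-(1+\eta_n)\frac{\sigma_0^2+s^2}{(\sigma_0-s)^2}.
$$
To obtain (i), restrict the integral to $U_s$, let $n\to\infty$ using (\ref{support}), and then let $s\to0$. The left-hand inequality, together with $1-u\le-\log u$ at $u=R_n(f)/\sigma^2$, gives
\begin{equation}\label{upper}
e^{\ell_n(f,\sigma)}\le\frac{\sigma_0^2}{R_n(f)}\le\frac1{(1-\eta_n)(1+\|f-f_0\|^2/\sigma_0^2)}.
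\end{equation}
To obtain (ii), split the integral according to whether $\|f-f_0\|<r$.
\end{proof}

\subsection{Two models: monotone vs.\ non-monotone}\label{sec:two}

We now return to $B_{12}=m_n(\Pi_1)/m_n(\Pi_2)$. As in \citet{ssw}, for $\psi>0$ let
$$
d_\psi(f,g)=1-n^{-1}\sum_{i=1}^ne^{-\psi\{f(x_i)-g(x_i)\}^2},\qquad d_\psi(f,\F_1)=\inf_{g\in\F_1}d_\psi(f,g).
$$
Only the values $g(x_i)$ matter, so the infimum is unchanged if $g$ is required to be continuous and piecewise linear.

\begin{theorem}\label{thm}
Let $f_0$ be bounded and continuous on $(0,1)$, and let both priors be concentrated on $S_n$, with $\lambda_n=O(n^{1/4-\delta})$ for some $\delta>0$. Suppose that the prior of the model containing $f_0$ supports the truth.
\begin{enumerate}
\item[\rm(a)] If $f_0\in\F_2$, then $B_{12}\to0$ almost surely.
\item[\rm(b)] If $f_0\in\F_1$, and there are $\psi>0$, $\epsilon>0$ and $0<\rho<1$ such that almost surely
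\begin{equation}\label{border}
\Pi_2\{d_\psi(f,\F_1)<\epsilon\}<\rho^n\quad\text{for all large }n,
\end{equation}
then $B_{12}\to\infty$ almost surely.
\end{enumerate}
In both cases the convergence is exponentially fast.
\end{theorem}

\begin{proof}
By Proposition \ref{prop}(i), the true model has $m_n\ge e^{-o(n)}$. By Proposition \ref{prop}(ii), it therefore suffices to find $r>0$ such that the prior of the false model gives exponentially small mass to the ball $\|f-f_0\|<r$.

\medskip\noindent\textbf{Non-monotone $f_0$.}
By continuity there are open intervals $I$ and $J$, with $I$ to the left of $J$, and constants $c$ and $\gamma>0$, such that $f_0\ge c+\gamma$ on $I$ and $f_0\le c-\gamma$ on $J$. A non-decreasing $f$ is either at most $c$ throughout $I$ or at least $c$ throughout $J$. So $\|f-f_0\|\ge r$, where $r^2=\gamma^2\min\{Q(I),Q(J)\}>0$, and the ball has $\Pi_1$-mass zero.

\medskip\noindent\textbf{Monotone $f_0$.}
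Choose $r>0$ with $\psi r^2<\epsilon$. For every $f\in S_n$ in the ball, the inequality $1-e^{-u}\le u$ and Lemma \ref{lem} with $z=f_0(x)$ give
$$
d_\psi(f,\F_1)\le d_\psi(f,f_0)\le\psi P_n(f_0-f)^2\le\psi\{r^2+\eta_n(\sigma_0^2+r^2)\}.
$$
The right-hand side is eventually less than $\epsilon$, so by (\ref{border}) the ball eventually has $\Pi_2$-mass less than $\rho^n$.
\end{proof}

It remains to compare these hypotheses with those of \citet{ssw}. The conditions on $f_0$ and $\lambda_n$ are theirs, as is (\ref{border}). We do not need their restriction on the knots, their upper bound on $\sigma$, or any condition on how large the support of the false model is.

For the true model, they assume that neighborhoods of the truth have positive prior probability. The role of this assumption in their proof is to yield, for every $\tau>0$,
\begin{equation}\label{theirs}
I_n=\int\prod_{i=1}^n\frac{N\{y_i\mid f(x_i),\sigma^2\}}{N\{y_i\mid f_0(x_i),\sigma_0^2\}}\,d\Pi>e^{-n\tau}\quad\text{almost surely for all large }n.
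\end{equation}
Suppose, as they recommend, that $\Pi$ is obtained by truncating to $S_n$ a fixed prior $\Pi^*$ on functions with $\int f'^2<\infty$, where $\lambda_n\uparrow\infty$. Then $\Pi(U_s)\to\Pi^*(U_s)$, so (\ref{support}) says exactly that each $U_s$ has positive probability.

If instead the prior may vary arbitrarily with $n$, positivity for each $n$ does not imply (\ref{theirs}), and under that literal reading both conclusions of the original theorem can fail. Appendix \ref{app:example} gives an example. Some quantitative meaning must therefore be given to the assumption. Appendix \ref{app:equiv} shows that (\ref{support}) is equivalent to (\ref{theirs}), so Theorem \ref{thm} covers every sequence of priors to which the original argument applies. The proof above uses nothing from the appendix.

\section{Discussion}

We close with two comments on the conditions. First, the exponent $1/4$ reflects only our use of fourth moments. In the expansion of $E(D_nw)^{2k}$, only the $O(n^k)$ products in which every index is repeated can contribute. The proof of Lemma \ref{lem} thus gives $ET_n^{2k}=O(n^{-k})$ for every positive integer $k$. Taking $k>1/(2\delta)$ extends Theorem \ref{thm} to $\lambda_n=O(n^{1/2-\delta})$, with no other change.

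Second, condition (\ref{border}) has a price. It prevents $\Pi_2$ from supporting non-monotone functions that are very close to $\F_1$, and at such functions the Bayes factor can select the wrong model; see Appendix \ref{app:border}. This agrees with the observation of \citet{salomond} that separating two hypotheses through the prior costs power near their common boundary. The constant $\epsilon$ is best viewed as the smallest departure from monotonicity that the test is asked to detect.

\appendix

\section{Further details on the conditions for the priors}

\subsection{Equivalence of (\ref{support}) and (\ref{theirs})}\label{app:equiv}

We have $I_n=m_n(\Pi)\,e^{-n\ell_n(f_0,\sigma_0)/2}$, and $\ell_n(f_0,\sigma_0)\to0$ almost surely by the strong law. So (\ref{theirs}) holds for all $\tau>0$ if and only if $\liminf_n n^{-1}\log m_n(\Pi)\ge0$ almost surely. By Proposition \ref{prop}(i), this follows from (\ref{support}).

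For the converse, fix $s>0$ and put $v=(1-\eta_n)\sigma_0^2/\sigma^2$. Since $R_n(f)\ge(1-\eta_n)\sigma_0^2$ on $S_n$, for large $n$ we have
$$
\ell_n(f,\sigma)\le-\log(1-\eta_n)-(v-1-\log v).
$$
On the set $|\sigma-\sigma_0|\ge s$, the quantity $v$ is eventually bounded away from one, and so $v-1-\log v$ is bounded below by a positive constant. Using (\ref{upper}) on the rest of the parameter space, we find $c>0$ such that
$$
m_n(\Pi)\le(1-\eta_n)^{-n/2}\{\Pi(U_s)+e^{-cn}\}\quad\text{for all large }n.
$$
Hence $m_n(\Pi)\ge e^{-o(n)}$ forces $\Pi(U_s)\ge e^{-o(n)}$, which is (\ref{support}).

\subsection{Positive mass for each sample size is not enough}\label{app:example}

Let $Q$ be uniform, $\sigma_0=1$ and $\lambda_n=2n^{1/8}$. Let $\nu_j$ be a prior with full support among the pairs $(f,\sigma)$ with $\sigma<2$ and $f\in\F_j$ in the sieve, which may be either $S_n$ or the original spline sieve. For instance, $\nu_j$ may have an atom at each point of a countable dense subset. Put $g_1(x)=2$ and $g_2(x)=-x$, and let
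$$
\Pi_j=(1-e^{-n^2})\,\delta_{(g_j,1)}+e^{-n^2}\nu_j\qquad(j=1,2),
$$
where $\delta_{(g_j,1)}$ is a point mass. These priors have full support for every $n$.

They also satisfy (\ref{border}). A non-decreasing function is either at most $-1/2$ on $(0,1/4)$ or at least $-1/2$ on $(3/4,1)$, so it differs from $g_2$ by at least $1/4$ throughout one of these intervals. With $\psi=1$ it follows that, almost surely,
$$
\liminf_n d_\psi(g_2,\F_1)\ge(1-e^{-1/16})/4>1/100.
$$
Thus (\ref{border}) holds with $\epsilon=1/100$ and $\rho=1/2$.

By (\ref{upper}), the component $\nu_j$ contributes at most $e^{-n^2+o(n)}$ to $m_n(\Pi_j)$. Meanwhile $\ell_n(g_j,1)\to-\|g_j-f_0\|^2$. Therefore, almost surely,
$$
n^{-1}\log B_{12}\to\tfrac12\big(\|g_2-f_0\|^2-\|g_1-f_0\|^2\big).
$$
The limit is $-11/6$ for the monotone function $f_0(x)=0$, and $11/6$ for the function $f_0(x)=2-x$, which lies in $\F_2$. Both functions belong to the sieve, and in both cases the Bayes factor selects the wrong model.

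\subsection{Functions near the boundary}\label{app:border}

Conditions (\ref{support}) and (\ref{border}) are compatible away from the boundary. Take a truncated fixed prior on $\F_2$, and condition it further on $d_\psi(f,\F_1)\ge\epsilon$, so that (\ref{border}) holds. The map $u\mapsto e^{-\psi u^2}$ has Lipschitz constant at most $\psi^{1/2}$, and so
$$
|d_\psi(f,\F_1)-d_\psi(f_0,\F_1)|\le\{\psi P_n(f-f_0)^2\}^{1/2}.
$$
Suppose that $\liminf_n d_\psi(f_0,\F_1)>\epsilon$ almost surely. By Lemma \ref{lem}, for small $s$ and large $n$ the further conditioning removes no part of $U_s$. Hence (\ref{support}) holds whenever $(f_0,\sigma_0)$ is in the support of the fixed prior.

Close to the boundary, consistency itself fails. Suppose that (\ref{border}) holds and that $\Pi_1$ satisfies (\ref{support}) for the neighborhoods of $(0,\sigma_0)$. Choose $r>0$ with $4\psi r^2<\epsilon$, and let the truth be $f_0(x)=-\beta x$ with $0<\beta<r$. By Lemma \ref{lem}, for large $n$ every $f\in S_n$ with $\|f-f_0\|<r$ satisfies
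$$
d_\psi(f,\F_1)\le\psi P_nf^2\le2\psi\{P_n(f-f_0)^2+\beta^2\}<\epsilon.
$$
Proposition \ref{prop}(ii) then gives $\limsup_n n^{-1}\log m_n(\Pi_2)\le-c$, where
$$
c=\min\{-\log\rho,\ \tfrac12\log(1+r^2/\sigma_0^2)\}>0
$$
does not depend on $\beta$. On the neighborhood of $(0,\sigma_0)$ of radius $s$ we have $\|f-f_0\|<s+\beta$, so the proof of Proposition \ref{prop}(i) gives $\liminf_n n^{-1}\log m_n(\Pi_1)\ge-\beta^2/(2\sigma_0^2)$. If $\beta^2<2c\sigma_0^2$, then $B_{12}\to\infty$ almost surely, although $f_0\in\F_2$.

\end{document}
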